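\documentclass[english]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Optimal Link Function and the Critical Dimension for Approximated Mixed Logit Likelihoods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mixed logit models are estimated by replacing a $d$-dimensional Gaussian integral with a cubature rule. We determine how many nodes a general-purpose rule, shared by all $n$ observations, must have for the estimator to be asymptotically equivalent to exact maximum likelihood. With bounded covariates, the optimal order is $\log n\log\log n$ for $d=1$ and $(\log n)^{(3d-1)/2}$ for fixed $d\ge2$. For $d\sim\tau\log n/\log\log n$ the optimal number is $n^{\min(\tau/2,1)+o(1)}$. Hence $2\log n/\log\log n$ is a critical dimension, beyond which no rule improves on Monte Carlo simulation by a power of $n$. The upper bounds are attained with positive weights, while the lower bounds allow arbitrary nodes and real weights. Gauss--Hermite product rules and sparse grids are suboptimal, and they fall behind simulation once the dimension exceeds a quarter of the critical one.
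\end{abstract}

\section{Introduction}

Let $z_1,\dots,z_n$ be independent observations from a mixed logit model \citep{MT} with $d$ normally distributed coefficients. The maximum likelihood estimator $\hat\theta_{ML}$ maximizes
\begin{equation}\label{eq:Q}
Q_n(\theta)=\frac1n\sum_{i=1}^n\log f(z_i,\theta),\qquad f(z,\theta)=\int_{\R^d}\varphi(v,z,\theta)\rd\gamma(v),
\end{equation}
where $\gamma$ is the standard normal distribution and $\varphi$ is a product of logit probabilities. In applications the integral is replaced by a cubature rule
\begin{equation}\label{eq:U}
U(g)=\sum_{j=1}^r w_j\,g(v_j),\qquad \tilde f(z,\theta)=U\big(\varphi(\cdot,z,\theta)\big),
\end{equation}
whose nodes and weights depend neither on $z$ nor on $\theta$. Using $\tilde f$ in \eqref{eq:Q} gives an objective $\tilde Q_n$. Its maximizer $\hat\theta_{MAL}$ is the \emph{maximum approximated likelihood} (MAL) estimator of \citet{GHOW}, GHOW below. They call the map $n\mapsto r=R(n)$ the \emph{link function}. It governs the cost of estimation, since each value of $\tilde Q_n$ takes $nR(n)$ evaluations of $\varphi$.

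With Monte Carlo draws shared by all observations, efficiency is obtained when $R(n)$ grows faster than $n$, see \citet{HR} and \citet{KS}. Cheaper alternatives have long been in use. They include Gaussian quadrature \citep{BM}, Halton points \citep{Bhat}, sparse grids \citep{HW} and numerically designed rules \citep{Bansal}. \citet{AGH} and \citet{Ogden} give conditions under which a likelihood approximation is harmless. GHOW turn error bounds for a given rule into sufficient link functions, down to $R(n)\asymp\log n$ under exponential convergence. For the mixed logit model they obtain arbitrary algebraic rates in fixed dimension and leave the true rate open (their Remark 14). Later work treats sparse tensor products \citep{GGO}, adaptive quadrature with growing groups \citep{SBT}, and quasi--Monte Carlo error bounds with explicit dimension dependence \citep{Tang}.

These results concern particular rules. They do not say how small $R(n)$ can be, or up to which dimension a good rule can beat simulation. Gauss--Hermite rules are known to be inefficient in other settings \citep{Tref,KSG}. But lower bounds for Sobolev classes do not carry over, because logit integrands form a much smaller family. To our knowledge, no lower bound over all rules has been available for this model.

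We answer both questions. For fixed $d$, the smallest link function that gives an efficient estimator in all regular specifications has the order
\begin{equation}\label{eq:rd}
R_1(n)=\log n\,\log\log n,\qquad R_d(n)=(\log n)^{(3d-1)/2}\quad(d\ge2).
\end{equation}
In particular, a logarithmic link function is impossible even for one random coefficient. If $d\to\infty$ with $d=n^{o(1)}$, the smallest link function is $\exp((1+o(1))\Phi_n)$, where
\begin{equation}\label{eq:Phi}
\Phi_n=\min\Big\{\log n,\ d\log\Big(1+\frac{(\log n)^{3/2}}{d}\Big)\Big\}.
\end{equation}
The two terms meet at $d\sim2\log n/\log\log n$. Table \ref{tab} compares the optimum with standard methods.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Rule & $d=1$ & fixed $d\ge2$ & $d\sim\tau\log n/\log\log n$\\
\hline
Monte Carlo (sufficient) & $n^{1+o(1)}$ & $n^{1+o(1)}$ & $n^{1+o(1)}$\\
Gauss--Hermite product & $\gtrsim(\log n)^2$ & $\gtrsim(\log n)^{2d}$ & $\ge n^{2\tau-o(1)}$\\
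Gauss--Hermite sparse grid & $\gtrsim(\log n)^2$ & $\gtrsim(\log n)^{4d-2}$ & $\ge n^{2\tau-o(1)}$\\
Best possible rule & $\asymp\log n\log\log n$ & $\asymp(\log n)^{(3d-1)/2}$ & $n^{\min(\tau/2,1)+o(1)}$\\
\hline
\end{tabular}
\caption{Number of nodes $R(n)$ for an efficient MAL estimator.}\label{tab}
\end{table}

The main work lies in the lower bounds. A rule with $r$ nodes turns every Gram matrix into a matrix of rank at most $r$. \citet{MWY} used this fact, with trigonometric moment matrices, to find the number of components needed to approximate univariate Gaussian mixtures. Theirs is the closest earlier work, and our upper bound in fixed dimension is a form of their local moment matching. Related ideas are the rank bounds of \citet{Alon} and the use of spherical harmonics by \citet{BLM}. The obstacle here is that a Gram matrix consists of integrals of products, whereas the estimator only gives us control of single logistic functions. We pass from the latter to products of Cauchy kernels by M\"obius inversion, with a constant that does not depend on the dimension, the nodes or the weights.

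Section \ref{s:eff} relates efficiency to integration error in both directions. Section \ref{s:upper} constructs the rules, and Section \ref{s:lower} proves that they are optimal. Section \ref{s:ex} treats Gauss--Hermite rules and latent class models as examples. Section \ref{s:end} concludes, and the appendix contains three technical lemmas.

\section{Efficiency with approximated likelihood contributions}\label{s:eff}

\subsection{The model}

An individual makes $T$ choices $y_1,\dots,y_T$ among $J\ge2$ alternatives. The utility index of alternative $j$ on occasion $t$ is
\[
u_{tj}(v)=x^0_{tj}\cdot\alpha+x_{tj}\cdot(\beta+Sv).
\]
Here $\alpha\in\R^{d_0}$, $d_0\ge1$, contains the nonrandom coefficients, such as intercepts, and $\beta+Sv\in\R^d$ contains the random ones. The observation $z$ consists of the choices and covariates, and $\theta$ lists the entries of $(\alpha,\beta,S)$. The integrand is
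\[
\varphi(v,z,\theta)=\prod_{t=1}^T\sigma_{y_t}\big(u_t(v)\big),\qquad \sigma_j(u)=\frac{e^{u_j}}{\sum_{k=1}^Je^{u_k}}.
\]
All covariate vectors have Euclidean norm at most one. Parameters lie in
\[
\Theta_B=\{\theta:\ \|\alpha\|,\|\beta\|,\|S\|\le B\},\qquad B\ge2+\log J,
\]
where $\|S\|$ is the spectral norm. The numbers $J$, $B$ and $d_0$ are fixed. Positive constants $c,C$ depend only on them, while $c_d,C_d$ may also depend on $d$ and $T$. Constants can change from line to line.

A \emph{specification} consists of a covariate distribution, a compact convex set $\Theta\subset\Theta_B$ over which we maximize, and a true value $\theta_0\in\Theta$. The set $\Theta$ expresses restrictions such as a triangular or diagonal $S$. Write $Q_0=\E Q_n$. We call a specification \emph{$\kappa$-regular} if (i) $\Theta$ contains every point of its affine hull within distance $1/\kappa$ of $\theta_0$; (ii) $Q_0(\theta_0)-Q_0(\theta)\ge\|\theta-\theta_0\|^2/\kappa$ on $\Theta$. An identified model with interior true value and nonsingular information is $\kappa$-regular for large $\kappa$.

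We let $d=d_n$ and $T=T_n$ depend on $n$, and we fix any sequence $\kappa_n\to\infty$, subject to
\begin{equation}\label{eq:standing}
\log\kappa_n+\log d_n+T_n=o(\log n).
\end{equation}
At the critical dimension this permits $T\ge d$, so the individual integrals need not reduce to lower-dimensional ones.

A \emph{rule} is a functional \eqref{eq:U} with real weights that sum to one. This normalization is harmless, since a positive factor in $\tilde f$ does not affect the estimator. We put $\log t=-\infty$ for $t\le0$. A sequence of rules $(U_n)$ is \emph{efficient} if, uniformly over all $\kappa_n$-regular specifications and all choices of maximizers,
\[
\sqrt n\,\|\hat\theta_{MAL}-\hat\theta_{ML}\|\overset{p}{\to}0 .
\]
This is the natural requirement for a rule that is built into software before the application is known.

\subsection{Sufficient and necessary accuracy}

Let $\Delta(g)=\int g\rd\gamma-U(g)$ and $\Lambda(t)=1/(1+e^{-t})$. We use two error measures,
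\[
\cE(U)=\max_{|\nu|\le2}\ \sup_{z,\ \theta\in\Theta_B}\big|D^\nu_\theta(f-\tilde f)(z,\theta)\big|,
\qquad
e(U)=\sup_{\|a\|\le1,\ |b|\le1}\big|\Delta\big(\Lambda(b+a\cdot v)\big)\big| .
\]
The first is the quantity $\bar\cE_2$ of GHOW. The second involves only binary choice probabilities. Part (a) below is a version of their Theorem 8 for growing dimension, and part (b) is a converse.

\begin{thm}\label{thm:stat}
Assume \eqref{eq:standing}.
\begin{enumerate}
\item[(a)] There is a sequence $\eps_n=n^{-1/2-o(1)}$ with $\sqrt n\,\eps_n\to0$ such that $(U_n)$ is efficient whenever $\cE(U_n)\le\eps_n$.
\item[(b)] If $(U_n)$ is efficient, then $e(U_n)\le Cn^{-1/2}\log n$ for all large $n$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) We write $H_n\ge1$ for quantities of size $n^{o(1)}$ that do not depend on the specification or the rule. Derivatives are taken within the affine hull of $\Theta$. Jensen's inequality gives $f\ge e^{-CT}$, and the partial derivatives of $f$ up to order three, in the original coordinates, are bounded by $CT^3$. Hence $\log f$ and its first three derivatives are bounded in norm by $H_n$. So are the dimension and the diameter of $\Theta$.

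A net of mesh $1/n$ in $\Theta$ needs only $\exp(n^{o(1)})$ points. By Hoeffding's inequality, with probability tending to one uniformly,
\[
\sup_\Theta|Q_n-Q_0|+\sup_\Theta\|\nabla^2Q_n-\nabla^2Q_0\|\le n^{-1/3}.
\]
If $\cE(U_n)\le\eps_n\le n^{-1/2}$, then $\tilde f\ge f/2$ for large $n$, and $\tilde Q_n-Q_n$ and its gradient are bounded by $H_n\eps_n$. By condition (ii), all maximizers of $Q_n$ and $\tilde Q_n$ then lie in the ball of radius $n^{-1/7}$ around $\theta_0$. By (i), they are stationary points. Condition (ii) also gives $-\nabla^2Q_0(\theta_0)\ge2/\kappa_n$, so $-\nabla^2Q_n\ge1/\kappa_n$ on this ball. Therefore
\[
\|\hat\theta_{MAL}-\hat\theta_{ML}\|\le\kappa_n\|\nabla Q_n(\hat\theta_{MAL})\|\le\kappa_nH_n\eps_n .
\]
Take $\eps_n=n^{-1/2}/(\kappa_nH_n\log n)$.

(b) Fix $a$ with $\|a\|\le1$. Let $x_{11}=a$, let $x^0_{11}$ be the first unit vector, and let all other covariates vanish. Let $\Theta$ be the segment on which $\beta=0$, $S$ is the identity, and $\alpha=(b+\log(J-1),0,\dots,0)$ with $|b|\le2$. The true value is any $b_0$ with $|b_0|\le3/2$. Put
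\[
F(b)=\int\Lambda(b+a\cdot v)\rd\gamma,\qquad \tilde F(b)=U_n\big(\Lambda(b+a\cdot v)\big).
\]
On $[-2,2]$ we have $c_0\le F\le1-c_0$ and $c_0\le F'\le1/4$ with an absolute $c_0>0$. By Pinsker's inequality, these specifications are $\kappa_n$-regular for large $n$. If $\bar y$ is the sample frequency of $y_1=1$, then up to a constant
\[
\tilde Q_n(b)=\bar y\log\tilde F(b)+(1-\bar y)\log\big(1-\tilde F(b)\big).
\]

Let $\delta=n^{-1/2}\log n$. With probability tending to one, uniformly in $a$ and $b_0$, we have $|\bar y-F(b_0)|\le c_0\delta/2$. The exact estimator $F^{-1}(\bar y)$ is then within $\delta/2$ of $b_0$. So efficiency implies the following for large $n$. For every $b_0$ there is a value $y(b_0)$ of $\bar y$ such that $|y(b_0)-F(b_0)|\le\delta$ and all maximizers of $\tilde Q_n$ lie within $\delta$ of $b_0$.

The range of $\tilde F$ on $[-2,2]$ is a compact interval $I$. We claim that $y(b_0)\in I$ for $|b_0|\le5/4$. If $y(b_0)>\max I$, then also $y(3/2)>\max I$, and the two values of $\bar y$ give the same set of maximizers. This set cannot be within $\delta$ of both $b_0$ and $3/2$. The case $y(b_0)<\min I$ is symmetric. Thus for $|b_0|\le5/4$ the level set $\{\tilde F=y(b_0)\}$ is nonempty. It is the set of maximizers, so it lies in $[b_0-\delta,b_0+\delta]$.

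Now let $|b|\le1$ and $s=3\delta/c_0$, so that $y(b-s)<y(b)<y(b+s)$. On $[b-\delta,b+\delta]$ the continuous function $\tilde F$ takes the value $y(b)$ and avoids the values $y(b\pm s)$. Hence $y(b-s)<\tilde F(b)<y(b+s)$, which gives $|\tilde F(b)-F(b)|\le s+\delta$.
\end{proof}

\section{Construction of approximation algorithms}\label{s:upper}

We use a different rule in each range of dimensions. Throughout, $L=\log(1/\eps)$ and $\eps\to0$.

\begin{thm}\label{thm:upper}
There are rules with positive weights and $\cE(U)\le\eps$ whose number $r$ of nodes satisfies the following bounds.
\begin{enumerate}
\item[(a)] For fixed $d$ and $T$, $r\le C_dL\log L$ if $d=1$, and $r\le C_dL^{(3d-1)/2}$ if $d\ge2$.
\item[(b)] If $d,T\le L$, then $\log r\le(1+o(1))\,d\log(1+L^{3/2}/d)$.
\item[(c)] If $\log(dT)=o(L)$, then $\log r\le(2+o(1))L$. Monte Carlo draws give such a rule with probability tending to one.
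\end{enumerate}
\end{thm}

\begin{proof}
Let $\cG$ be the class of functions
\begin{equation}\label{eq:G}
g(v)=v^\nu\prod_{i=1}^m\sigma_{j_i}(b_i+A_iv),\qquad |\nu|\le2,\quad m\le T+2,
\end{equation}
where the entries of $b_i\in\R^J$ are bounded by $2B$ and the rows of $A_i\in\R^{J\times d}$ have norm at most $B$. The utilities are linear in $\theta$, and $\partial\sigma_j/\partial u_k=\sigma_j(\delta_{jk}-\sigma_k)$. Hence $\cE(U)\le CT^2\sup_{\cG}|\Delta|$.

Since $\int e^{\|v\|^2/4}\rd\gamma=2^{d/2}$, there is a power of two $\rho\le C\sqrt{L+d}$ with
\[
\int_{\|v\|>\rho}(1+\|v\|^2)\rd\gamma\le\eps^3 .
\]
Let $\gamma_\rho$ be $\gamma$ conditioned on $\|v\|\le\rho$. Passing to $\gamma_\rho$ changes the integral of $g\in\cG$ by at most $2\eps^3$. It therefore suffices to integrate $\cG$ against $\gamma_\rho$ with error $\eps'=c\eps/T^2$. Note that $\eps'\ge\eps^2$ for small $\eps$.

(a) We use polar coordinates and split the radius into $I_0=[0,1]$ and $I_i=[2^{i-1},2^i]$ for $1\le i\le\log_2\rho$. On each $I_i$ take the Gauss rule with $\lceil C_dL\rceil$ nodes for the distribution of $\|v\|$ under $\gamma_\rho$, restricted to $I_i$. Combine it with a positive rule on the unit sphere that is exact up to degree $K_i+2$, where $K_i=\lceil C_dL2^i\rceil$. Spherical product rules do this with $O(K_i^{d-1})$ nodes \citep{Stroud}. For $d=1$ the sphere consists of two points.

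First replace the radial integral, for each fixed direction. By Lemma \ref{lem:poly}(ii) and the positivity of the weights, this causes an error of at most $\eps^3$ if $C_d$ is large. Then replace the spherical integral at each radial node. By Lemma \ref{lem:poly}(i) with radius $2^i$, this error is also at most $\eps^3$. The number of nodes is at most
\[
C_d\sum_{0\le i\le\log_2\rho}L\,(L2^i)^{d-1}.
\]
As $\rho\le C_d\sqrt L$, both bounds follow.

(b) Let $K=\lceil C\rho(L+T\log2\rho)\rceil\le CL^{3/2}\log L$. By the theorem of \citet{Tch}, there is a positive rule with at most $\binom{K+2+d}{d}$ nodes in the ball that integrates all polynomials of degree $K+2$ exactly against $\gamma_\rho$. Lemma \ref{lem:poly}(i) bounds its error by $\eps^2$. Moreover,
\[
\log\binom{K+2+d}{d}\le d\log\frac{L^{3/2}}{d}+d\log(C\log L).
\]
The last term is negligible because $L^{3/2}/d\ge\sqrt L$.

(c) On the ball, the functions in $\cG$ are bounded by $\rho^2$. They depend on at most $CTd$ bounded real parameters, with Lipschitz constant $C\rho^3$ in each. So $\cG$ has a uniform $\eps'/4$-net of logarithmic size at most $CTd\log(\rho Td/\eps')$. By Hoeffding's inequality,
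\[
r=\big\lceil C\rho^4\,Td\log(\rho Td/\eps')\,/\,\eps'^2\big\rceil=\eps^{-2-o(1)}
\]
equally weighted draws from $\gamma_\rho$ have error at most $\eps'$ with probability tending to one. The same holds for draws from $\gamma$, which all fall in the ball with probability at least $1-r\eps^3$.
\end{proof}

\section{The optimal link function}\label{s:lower}

\subsection{From logistic functions to products}

For $a\in\R^d$ define the Cauchy kernel $\psi_a(v)=1/(1+ia\cdot v)$. The next lemma makes no assumption on the signs or sizes of the weights, or on the position of the nodes.

\begin{lemma}\label{lem:transfer}
There is an absolute constant $C$ such that, for every $d$, every rule $U$ and all $\|a\|,\|a'\|\le1/4$,
\[
\big|\Delta\big(\psi_a\overline{\psi_{a'}}\big)\big|\le C\,e(U).
\]
\end{lemma}

\begin{proof}
Feynman's formula gives $\psi_a\overline{\psi_{a'}}=\int_0^1\psi^2_{ta-(1-t)a'}\rd t$. So it suffices to bound $\Delta(\psi_a^2)$ for $\|a\|\le1/4$. Put $X=a\cdot v$ and $H(w)=\Delta(1/(X-w))$. This function is holomorphic in the upper half-plane, and $H'(i)=-\Delta(\psi_a^2)$.

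Let $h(t)=2t/(t^2+\pi^2)$, and let $\mu$ be the M\"obius function. The partial fraction expansion of $\tanh$ and its M\"obius inverse are
\[
\Lambda(t)-\tfrac12=\sum_{k\text{ odd}}\frac1k\,h(t/k),\qquad
h(t)=\sum_{k\text{ odd}}\frac{\mu(k)}k\Big(\Lambda(t/k)-\tfrac12\Big),
\]
where $k$ runs over positive integers. Both $|h(t)|$ and $|\Lambda(t)-\frac12|$ are at most $|t|$. This justifies the inversion and the termwise integrations below. Since $\Delta$ is real and $\Delta(1)=0$, we obtain
\begin{equation}\label{eq:ReH}
\operatorname{Re}H(\xi+i\eta)=\frac{\pi}{2\eta}\sum_{k\text{ odd}}\frac{\mu(k)}k\,D(\xi,k\eta),
\qquad D(\xi,\eta)=\Delta\Big(\Lambda\Big(\frac{\pi(X-\xi)}{\eta}\Big)\Big).
\end{equation}
On the disc $|\xi+i\eta-i|\le1/5$ we have $\pi\|a\|/\eta\le1$ and $\pi|\xi|/\eta\le1$. Hence $|D(\xi,y\eta)|\le e(U)$ there, for all $y\ge1$.

The series $\sum|\mu(k)|/k$ diverges, so we need cancellation. Fix a smooth function $\chi$ with integral one that is supported in this disc and radial about $i$. The mean value property, the identity $H'=(\partial_\xi-i\partial_\eta)\operatorname{Re}H$ and an integration by parts give
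\[
H'(i)=-\iint(\partial_\xi\chi-i\partial_\eta\chi)\operatorname{Re}H\rd\xi\rd\eta
=\sum_{k\text{ odd}}\frac{\mu(k)}k\,F(k).
\]
Here, by \eqref{eq:ReH},
\[
F(y)=\iint\chi_1(\xi,\eta)\,D(\xi,y\eta)\rd\xi\rd\eta,\qquad \chi_1=-\frac\pi{2\eta}(\partial_\xi\chi-i\partial_\eta\chi).
\]
A second integration by parts yields $yF'(y)=-\iint\partial_\eta(\eta\chi_1)\,D(\xi,y\eta)\rd\xi\rd\eta$. Therefore $|F(y)|+y|F'(y)|\le Ce(U)$ for $y\ge1$.

The prime number theorem with its classical error term states that
\[
M_0(y):=\sum_{k\le y}\frac{\mu(k)}k=O\big(e^{-c\sqrt{\log y}}\big),
\]
see \citet[Section 6.2]{MV}. The same sum over odd $k$ equals $M(y)=\sum_{j\ge0}2^{-j}M_0(y/2^j)$. Thus $M(y)\to0$ and $\int_1^\infty|M(y)|\rd y/y<\infty$. By partial summation,
\[
|H'(i)|=\Big|\int_1^\infty M(y)F'(y)\rd y\Big|\le C\,e(U).\qedhere
\]
\end{proof}

The last step follows the way in which \citet{HL} use the prime number theorem for Lambert series.

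\subsection{Lower bounds for arbitrary rules}

Let $d\ge2$, and let $\mathrm d\omega$ be the uniform probability measure on the unit sphere. Let $Y_{l,1},\dots,Y_{l,h_l}$ be a real orthonormal basis of the spherical harmonics of degree $l$. The addition formula reads
\[
\sum_{i}Y_{l,i}(\omega)Y_{l,i}(\omega')=h_lP_l(\omega\cdot\omega'),
\]
where $P_l$ is the Gegenbauer polynomial with $P_l(1)=1$ \citep[Chapter 1]{DX}. Define numbers $p_{k,l}$ and, for a function $q$ on $(0,\infty)$, numbers $\hat q(k)$ by
\[
t^k=\sum_lp_{k,l}P_l(t),\qquad \hat q(k)=\frac1{\sqrt{k!}}\int_0^\infty q(s)\,s^ke^{-s^2/2}\rd s .
\]
A \emph{profile} is a finite sum $q(s)=\sum_\nu a_\nu\lambda_\nu e^{-\lambda_\nu s}$ with real $a_\nu$ and $\lambda_\nu\ge4$. Its \emph{size} is $\sum_\nu|a_\nu|$. The simplest profile is $q_0(s)=4e^{-4s}$. To profiles $q_1,\dots,q_m$ we attach the matrices
\begin{equation}\label{eq:Gl}
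G_l=\Big(\sum_kp_{k,l}\,\hat q_j(k)\,\hat q_{j'}(k)\Big)_{j,j'=1}^m .
\end{equation}

\begin{lemma}\label{lem:rank}
Let $\mathcal L$ be a finite set of degrees and $h=\sum_{l\in\mathcal L}h_l$. Assume that (i) the profiles $q_1,\dots,q_m$ have size at most $A$; (ii) all eigenvalues of $G_l$, $l\in\mathcal L$, are at least $\lambda>0$; (iii) the rule $U$ has at most $mh/2$ nodes. Then
\[
e(U)\ge\frac{c\,\lambda}{A^2\sqrt{mh}} .
\]
\end{lemma}

\begin{proof}
Put $\Psi_{j,\omega}(v)=\int_0^\infty q_j(s)e^{-is\,\omega\cdot v}\rd s$. In terms of the coefficients of $q_j$, this equals $\sum_\nu a_\nu\psi_{\omega/\lambda_\nu}(v)$. Lemma \ref{lem:transfer} gives
\begin{equation}\label{eq:ker}
\big|\Delta\big(\Psi_{j,\omega}\overline{\Psi_{j',\omega'}}\big)\big|\le CA^2e(U).
\end{equation}
The exact integrals are
\[
\int\Psi_{j,\omega}\overline{\Psi_{j',\omega'}}\rd\gamma
=\iint q_j(s)q_{j'}(s')e^{-\|s\omega-s'\omega'\|^2/2}\rd s\rd s'
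=\sum_k\hat q_j(k)\hat q_{j'}(k)(\omega\cdot\omega')^k .
\]
Consider the $mh$ functions $\int Y_{l,i}(\omega)\Psi_{j,\omega}\rd\omega$ with $l\in\mathcal L$. By the addition formula, their Gram matrix $\Gamma$ in $L^2(\gamma)$ is block diagonal, with $h_l$ copies of $G_l/h_l$ for each $l$. All its eigenvalues are at least $\lambda/h$.

Let $\tilde\Gamma$ be the same matrix computed with $U$ in place of $\gamma$. It has rank at most $mh/2$. The Eckart--Young theorem bounds the Frobenius distance from below:
\[
\|\Gamma-\tilde\Gamma\|_F\ge\sqrt{mh/2}\ \lambda/h .
\]
For fixed $j,j'$, the entries of $\Gamma-\tilde\Gamma$ are coefficients of the kernel in \eqref{eq:ker} with respect to the orthonormal system $Y_{l,i}(\omega)Y_{l',i'}(\omega')$. Bessel's inequality gives $\|\Gamma-\tilde\Gamma\|_F\le CmA^2e(U)$, and the claim follows.
\end{proof}

In growing dimension we also bound the mean square error for pairs of choices,
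\[
e_2(U)^2=\iint\big|\Delta\big(\Lambda(\omega\cdot v)\Lambda(\omega'\cdot v)\big)\big|^2\rd\omega\rd\omega' ,
\]
which will be needed in Section \ref{s:ex}.

\begin{thm}\label{thm:lower}
Let $U$ be any rule with at most $r$ nodes, $r\ge2$.
\begin{enumerate}
\item[(a)] If $d=1$, then $e(U)\ge\exp(-Cr/\log r)$.
\item[(b)] If $d\ge2$, then $e(U)\ge\exp(-C_d\,r^{2/(3d-1)})$.
\item[(c)] Let $L=\log(1/\eps)\to\infty$, $d\to\infty$ and $\log d=o(L)$. If $e(U)\le\eps$ or $e_2(U)\le\eps$, then
\[
\log r\ge(1-o(1))\min\big\{2L,\ d\log(1+L^{3/2}/d)\big\}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
(a) Take the function $F$ of Lemma \ref{lem:rational} for the nodes of $U$. Then $U(|F|^2)=0$, and Lemma \ref{lem:transfer} gives
\[
\exp(-Cr/\log r)\le\int|F|^2\rd\gamma=\Delta(|F|^2)\le Ce(U).
\]

(b) Apply Lemma \ref{lem:rank} to the profiles of Lemma \ref{lem:coef}(iii), with $\mathcal L=\{l\le N^{3/2}\}$. Here $h\asymp N^{3(d-1)/2}$, and so $mh\asymp N^{(3d-1)/2}$. For $N=\lceil C_dr^{2/(3d-1)}\rceil$ we have $r\le mh/2$, and we obtain $e(U)\ge e^{-C_dN}$.

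(c) We first show that for odd $l$ with $h_l\ge2r$,
\begin{equation}\label{eq:single}
\min\{e(U),e_2(U)\}\ge h_l^{-1/2}\exp(-Cl^{2/3}).
\end{equation}
For $e(U)$, use Lemma \ref{lem:rank} with the single profile $q_0$ and $\mathcal L=\{l\}$, together with Lemma \ref{lem:coef}(ii). For $e_2(U)$, use the sine transform
\[
\Lambda(t)-\tfrac12=\int_0^\infty q(s)\sin(st)\rd s,\qquad q(s)=\frac1{\sinh\pi s}\ge\frac{q_0(s)}2 .
\]
It gives $\int\Lambda(\omega\cdot v)\Lambda(\omega'\cdot v)\rd\gamma=\frac14+\sum_{k\text{ odd}}\hat q(k)^2(\omega\cdot\omega')^k$. Note that $p_{k,l}=0$ unless $k-l$ is even. So the $h_l$ functions $\int Y_{l,i}(\omega)\Lambda(\omega\cdot v)\rd\omega$ are orthogonal in $L^2(\gamma)$, with squared norm $h_l^{-1}\sum_{k\text{ odd}}p_{k,l}\hat q(k)^2\ge h_l^{-1}\exp(-Cl^{2/3})$. The Eckart--Young and Bessel inequalities give \eqref{eq:single} as in Lemma \ref{lem:rank}.

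For $d\ge3$ and $l\ge1$ we have $h_l=\binom{l+d-2}{d-2}+\binom{l+d-3}{d-2}$. In particular, $h_1=d$ and $h_l<h_{l+1}\le dh_l$. Let $l$ be the smallest odd number with $h_l\ge2r$, so that $h_l\le2d^2r$. Put $l_*=\lfloor(L/\log L)^{3/2}\rfloor$.

If $l\le l_*+2$, then \eqref{eq:single} gives $2d^2r\ge\exp(2L-CL/\log L)$. Hence $\log r\ge(2-o(1))L$. Otherwise, with $d'=\min(d,\lfloor L\rfloor)$,
\[
2r>h_{l-2}\ge\binom{l_*+d'-2}{d'-2}\ge\Big(\frac{l_*}{d'}\Big)^{d'-2}.
\]
Since $d'\to\infty$ and $L^{3/2}/d'\ge\sqrt L$, this yields $\log r\ge(1-o(1))\,d'\log(1+L^{3/2}/d')$. That is the second term of the minimum if $d'=d$, and it exceeds $2L$ if $d'=\lfloor L\rfloor$.
\end{proof}

\subsection{The number of nodes needed for efficiency}

We can now state the main result. Recall $R_d(n)$ and $\Phi_n$ from \eqref{eq:rd} and \eqref{eq:Phi}.

\begin{thm}\label{thm:main}
Assume \eqref{eq:standing}, and let $R(n)$ denote the number of nodes of $U_n$.
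\begin{enumerate}
\item[(a)] Let $d$ and $T$ be fixed. Every efficient sequence of rules has $R(n)\ge c_dR_d(n)$ for large $n$. There is an efficient sequence with positive weights and $R(n)\le C_dR_d(n)$ for large $n$.
\item[(b)] Let $d_n\to\infty$. Every efficient sequence of rules has $\log R(n)\ge(1-o(1))\Phi_n$. There is an efficient sequence with positive weights and $\log R(n)\le(1+o(1))\Phi_n$.
\end{enumerate}
\end{thm}

\begin{proof}
Combine Theorem \ref{thm:stat}(a) with Theorem \ref{thm:upper}, and Theorem \ref{thm:stat}(b) with Theorem \ref{thm:lower}. In both cases $L=(\frac12+o(1))\log n$, which proves (a).

For (b), suppose first that $d\le\frac14\log n$. Then $d,T\le L$, and replacing $L$ by $\log n$ changes $\log(1+L^{3/2}/d)$ only by a factor $1+o(1)$. If $d>\frac14\log n$, the first term gives the minimum both in Theorem \ref{thm:lower}(c) and in \eqref{eq:Phi}, and Theorem \ref{thm:upper}(c) applies.
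\end{proof}

For $d\sim\tau\log n/\log\log n$, the second term in \eqref{eq:Phi} is $(\tau/2+o(1))\log n$. This term also increases with $d$. We therefore obtain the critical dimension.

\begin{corollary}\label{cor:crit}
Assume \eqref{eq:standing} and $d_n\log\log n/\log n\to\tau\in(0,\infty]$. Then the smallest link function of an efficient sequence of rules is
\[
R(n)=n^{\min(\tau/2,\,1)+o(1)} .
\]
For $\tau\ge2$, Monte Carlo draws attain this exponent.
\end{corollary}

\section{Examples}\label{s:ex}

\paragraph{Example 1: Gauss--Hermite rules}
Let $V_k$ be the $k$-point Gauss--Hermite rule for the standard normal distribution, with $V_0=0$. Product rules have the form $V_{k_1}\otimes\dots\otimes V_{k_d}$. The Gauss--Hermite sparse grid of level $k$, as in \citet{HW}, is
\begin{equation}\label{eq:sg}
\sum_{l_i\ge1,\ l_1+\dots+l_d\le k+d-1}\ \bigotimes_{i=1}^d(V_{l_i}-V_{l_i-1}).
\end{equation}

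\begin{thm}\label{thm:GH}
Assume \eqref{eq:standing}. For large $n$, an efficient sequence of product rules has $R(n)\ge(c\log^2n)^d$, and an efficient sequence of sparse grids \eqref{eq:sg} has $R(n)\ge(c\log^2n/d)^{2d-1}$.
\end{thm}

\begin{proof}
Let $\He_k$ be the monic Hermite polynomial, and let $\Delta_k$ be the error functional of $V_k$. The function $(\He_k(v)^2-\He_k(4i)^2)/(16+v^2)$ is a polynomial of degree $2k-2$, and $\He_k$ vanishes at the nodes. Hence
\[
|\He_k(4i)|^2\,\Big|\Delta_k\Big(\frac1{16+v^2}\Big)\Big|=\int\frac{\He_k(v)^2}{16+v^2}\rd\gamma\ge\frac{k!}{2k+17},
\]
by Jensen's inequality and $\int v^2\He_k^2\rd\gamma=(2k+1)k!$. The numbers $g_k=|\He_k(4i)|/\sqrt{k!}$ satisfy $\sqrt{k+1}\,g_{k+1}=4g_k+\sqrt k\,g_{k-1}$. So $g_k\le\prod_{j\le k}(1+4/\sqrt j)\le e^{8\sqrt k}$. As $16/(16+v^2)=|\psi_{1/4}|^2$, Lemma \ref{lem:transfer} gives $e(V_k)\ge e^{-C\sqrt k}$.

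As in \citet{KSG}, we now test with functions of one coordinate. On these, a product rule acts as $V_{k_i}$ and the sparse grid acts as $V_k$. By Theorem \ref{thm:stat}(b), all $k_i$ and $k$ must be at least $c\log^2n$. This settles product rules and the case $d=1$.

It remains to show that \eqref{eq:sg} has at least $(k/8d)^{2d-1}$ nodes. We may assume $k\ge8d$. Choose integers $l_1,\dots,l_{d-1}\in[k/4d,\,k/2d]$, and define $l_d\ge k/2$ by $\sum l_i=k+d-1$. There are at least $(k/8d)^{d-1}$ choices. Each gives a tensor grid with at least $(k/8d)^d$ nodes that have no zero coordinate. Distinct Hermite polynomials have no common nonzero root, by the irreducibility theorems of \citet{Schur}. So each of these nodes lies in only one tensor grid and has a nonzero weight.
\end{proof}

For $d\sim\tau\log n/\log\log n$, both bounds equal $n^{2\tau-o(1)}$. These rules therefore need more nodes than simulation as soon as $\tau>1/2$. For $\tau\le2$ their exponent is at least four times the optimal one.

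\paragraph{Example 2: Latent classes in a fixed design}
The lower bound in Theorem \ref{thm:main} uses an unfavorable specification that depends on the rule. If we ask about the fit of the model, the same threshold appears in one fixed design, even for rules tailored to it.

Let $J=T=2$. Let $x_{11}$ and $x_{21}$ be independent and uniform on the unit sphere, and let all other covariates vanish. Write $\mathbb P_n$ for the law of the sample when the random coefficients are standard normal. A \emph{latent class logit model} with $r$ classes replaces the normal distribution by an arbitrary distribution on $r$ points. Write $\tilde{\mathbb P}_n$ for the resulting law.

\begin{thm}\label{thm:classes}
Assume that (i) $d_n\to\infty$; (ii) $\log d_n=o(\log n)$. If $\log r_n\le(1-\eta)\Phi_n$ for some $\eta>0$, then the total variation distance between $\mathbb P_n$ and $\tilde{\mathbb P}_n$ tends to one for every sequence of models with $r_n$ classes. For some sequence with $\log r_n\le(1+o(1))\Phi_n$, it tends to zero.
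\end{thm}

\begin{proof}
A latent class model is a rule $U$ with positive weights. Let $\mathcal H^2$ be the squared Hellinger distance for one observation. The outcome $y_1=y_2=1$ alone gives $\mathcal H^2\ge c\,e_2(U)^2$. If $n\mathcal H^2$ were bounded along a subsequence, Theorem \ref{thm:lower}(c) would contradict the bound on $r_n$. So $n\mathcal H^2\to\infty$, which proves the first claim. Conversely, $f\ge c$ gives $\mathcal H^2\le C\,\cE(U)^2$. The rules constructed for Theorem \ref{thm:main}(b) therefore have $n\mathcal H^2\to0$.
\end{proof}

Beyond the critical dimension, it thus takes $n^{1-o(1)}$ classes to imitate normal heterogeneity in a sample of $n$ individuals who make two binary choices each.

\section{Summary and conclusions}\label{s:end}

We have determined the optimal link function for the mixed logit model, up to constants in fixed dimension and up to a factor $1+o(1)$ in its logarithm in growing dimension. Deterministic cubature can save a power of $n$ over shared Monte Carlo draws below the dimension $2\log n/\log\log n$, and it cannot do so above. The standard Gauss--Hermite constructions realize only part of this gain.

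The results concern bounded covariates and a single rule for all observations and parameter values. They do not restrict observation-specific draws, adaptive quadrature, or stochastic gradient methods such as that of \citet{Mendes}. Nor do they exclude that a rule tuned to one specification estimates its parameters efficiently with fewer nodes. We count nodes and not the work of finding them. The rules in Theorem \ref{thm:upper}(a) are explicit, while those in (b) come from an existence theorem. Finally, the $o(1)$ terms decay slowly, so the critical dimension is an asymptotic statement and not a numerical cutoff for a given sample.

\begin{thebibliography}{99}\small
\bibitem[Ackerberg et~al.(2009)]{AGH} Ackerberg, D., J. Geweke and J. Hahn (2009). Comments on ``Convergence properties of the likelihood of computed dynamic models''. \emph{Econometrica} 77, 2009--2017.
\bibitem[Alon(2009)]{Alon} Alon, N. (2009). Perturbed identity matrices have high rank: proof and applications. \emph{Combin. Probab. Comput.} 18, 3--15.
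\bibitem[Bansal et~al.(2020)]{Bansal} Bansal, P., et al. (2020). Designed quadrature to approximate integrals in maximum simulated likelihood estimation. arXiv:2007.08945.
\bibitem[Bhat(2001)]{Bhat} Bhat, C. R. (2001). Quasi-random maximum simulated likelihood estimation of the mixed multinomial logit model. \emph{Transp. Res. B} 35, 677--693.
\bibitem[Bourgain et~al.(1989)]{BLM} Bourgain, J., J. Lindenstrauss and V. Milman (1989). Approximation of zonoids by zonotopes. \emph{Acta Math.} 162, 73--141.
\bibitem[Butler and Moffitt(1982)]{BM} Butler, J. S. and R. Moffitt (1982). A computationally efficient quadrature procedure for the one-factor multinomial probit model. \emph{Econometrica} 50, 761--764.
\bibitem[Dai and Xu(2013)]{DX} Dai, F. and Y. Xu (2013). \emph{Approximation Theory and Harmonic Analysis on Spheres and Balls}. Springer.
\bibitem[Gilch et~al.(2020)]{GGO} Gilch, A., M. Griebel and J. Oettershagen (2020). Sparse tensor product approximation for a class of generalized method of moments estimators. arXiv:2012.11501.
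\bibitem[Griebel et~al.(2019)]{GHOW} Griebel, M., F. Heiss, J. Oettershagen and C. Weiser (2019). Maximum approximated likelihood estimation. arXiv:1908.04110.
\bibitem[Hajivassiliou and Ruud(1994)]{HR} Hajivassiliou, V. and P. Ruud (1994). Classical estimation methods for LDV models using simulation. \emph{Handbook of Econometrics} IV, Chapter 40.
\bibitem[Hardy and Littlewood(1921)]{HL} Hardy, G. H. and J. E. Littlewood (1921). On a Tauberian theorem for Lambert's series, and some fundamental theorems in the analytic theory of numbers. \emph{Proc. London Math. Soc.} 19, 21--29.
\bibitem[Heiss and Winschel(2008)]{HW} Heiss, F. and V. Winschel (2008). Likelihood approximation by numerical integration on sparse grids. \emph{J. Econometrics} 144, 62--80.
\bibitem[Kazashi et~al.(2025)]{KSG} Kazashi, Y., Y. Suzuki and T. Goda (2025). Optimality of quasi-Monte Carlo methods and suboptimality of the sparse-grid Gauss--Hermite rule in Gaussian Sobolev spaces. arXiv:2509.18712.
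\bibitem[Kristensen and Salani\'e(2017)]{KS} Kristensen, D. and B. Salani\'e (2017). Higher-order properties of approximate estimators. \emph{J. Econometrics} 198, 189--208.
\bibitem[Ma et~al.(2024)]{MWY} Ma, Y., Y. Wu and P. Yang (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.
\bibitem[McFadden and Train(2000)]{MT} McFadden, D. and K. Train (2000). Mixed MNL models for discrete response. \emph{J. Appl. Econometrics} 15, 447--470.
\bibitem[Mendes(2026)]{Mendes} Mendes, E. F. (2026). Inference at a computational budget for integrated likelihood models. arXiv:2612.23338.
\bibitem[Montgomery and Vaughan(2007)]{MV} Montgomery, H. L. and R. C. Vaughan (2007). \emph{Multiplicative Number Theory I}. Cambridge University Press.
\bibitem[Ogden(2017)]{Ogden} Ogden, H. (2017). On asymptotic validity of naive inference with an approximate likelihood. \emph{Biometrika} 104, 153--164.
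\bibitem[Olver et~al.(2010)]{NIST} Olver, F. W. J., et al., eds. (2010). \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press.
\bibitem[Schur(1931)]{Schur} Schur, I. (1931). Affektlose Gleichungen in der Theorie der Laguerreschen und Hermiteschen Polynome. \emph{J. Reine Angew. Math.} 165, 52--58.
\bibitem[Stringer et~al.(2022)]{SBT} Stringer, A., B. Bilodeau and Y. Tang (2022). Asymptotics of numerical integration for two-level mixed models. arXiv:2202.07864.
\bibitem[Stroud(1971)]{Stroud} Stroud, A. H. (1971). \emph{Approximate Calculation of Multiple Integrals}. Prentice-Hall.
\bibitem[Tang(2025)]{Tang} Tang, Y. (2025). Monte Carlo and quasi-Monte Carlo integration for likelihood functions. arXiv:2506.21733.
\bibitem[Tchakaloff(1957)]{Tch} Tchakaloff, V. (1957). Formules de cubatures m\'ecaniques \`a coefficients non n\'egatifs. \emph{Bull. Sci. Math.} 81, 123--134.
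\bibitem[Trefethen(2022)]{Tref} Trefethen, L. N. (2022). Exactness of quadrature formulas. \emph{SIAM Rev.} 64, 132--150.
\end{thebibliography}

\appendix
\section{Appendix: Technical results}

The first lemma provides the polynomial approximations used in Section \ref{s:upper}.

\begin{lemma}\label{lem:poly}
Let $g$ have the form \eqref{eq:G}, and let $\rho\ge1$ and $K\in\mathbb N$.

(i) On the ball $\|v\|\le\rho$, the function $g$ is within $(2\rho)^{CT}e^{-cK/\rho}$ of a polynomial of total degree $K+2$.

(ii) For every unit vector $\omega$, and on each of the intervals $[0,1]$ and $[\rho/2,\rho]$, the function $t\mapsto g(t\omega)$ is within $C^T\rho^2e^{-cK}$ of a polynomial of degree $K$.
\end{lemma}

\begin{proof}
(i) If $|\operatorname{Im}u_k|\le1$ for all $k$, then $\operatorname{Re}\sum_ke^{u_k}\ge\frac12\sum_k|e^{u_k}|$, so $|\sigma_j(u)|\le2$. The product in \eqref{eq:G} is a function of $M\le J(T+2)$ variables $a\cdot v/(B\rho)\in[-1,1]$, where $a$ runs over the rows of the $A_i$. Define $s$ by $\sinh s=1/(B\rho)$. In these variables the product is holomorphic and bounded by $2^{T+2}$ on the product of the Bernstein ellipses with parameter $e^s$. Its Chebyshev coefficient with multi-index $k$ is therefore at most $2^{M+T+2}e^{-s|k|}$ in modulus. The terms with $|k|>K$ sum to at most
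\[
2^{M+T+2}\,e^{-sK/2}\,(1-e^{-s/2})^{-M}\le(2\rho)^{CT}e^{-cK/\rho}.
\]
Multiplying by $v^\nu$ costs a factor $\rho^2$ and two degrees.

(ii) Consider one factor $\sigma_j(b+ta)$ with $a\in\R^J$. Subtracting a constant from all $a_k$, we may assume $\max_ka_k=0$. Let $t=x+iy$ with $x>0$. The numerator is bounded by $e^{2B}$. For the denominator we have $\sum_ke^{b_k+xa_k}\ge e^{-2B}$ and
\[
\Big|\sum_ke^{b_k+ta_k}-\sum_ke^{b_k+xa_k}\Big|\le e^{2B}\sum_k|ya_k|\,e^{-x|a_k|}\le Je^{2B}|y|/x .
\]
So each factor is holomorphic and bounded by $2e^{4B}$ in the sector $|y|\le e^{-4B}x/(2J)$. This sector contains a Bernstein ellipse of $[\rho/2,\rho]$ whose parameter does not depend on $\rho$. For $[0,1]$ we use the strip $|y|\le1/B$ from (i) instead. On either ellipse $|g(t\omega)|\le C^T\rho^2$, and we truncate the Chebyshev series.
\end{proof}

Next we bound the matrices \eqref{eq:Gl} from below. The constants in (i) and (ii) do not depend on $d$.

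\begin{lemma}\label{lem:coef}
Let $d\ge2$. The numbers $p_{k,l}$ are nonnegative, and the following hold.

(i) $\hat q_0(k)\ge e^{-C\sqrt k}$ for $k\ge1$.

(ii) $\sum_kp_{k,l}\,\hat q_0(k)^2\ge\exp(-Cl^{2/3})$ for $l\ge1$.

(iii) For every large $N$ there are $m$ profiles of size at most $C^N$, with $cN\le m\le N$, such that all eigenvalues of $G_l$ are at least $e^{-C_dN}$ for all $l\le N^{3/2}$.
\end{lemma}

\begin{proof}
(i) Restrict the integral to $[\sqrt k,\sqrt k+1]$. There $s^ke^{-s^2/2}\ge(k/e)^{k/2}e^{-\sqrt k-1/2}$. Now use $k!\le e\sqrt k\,(k/e)^k$.

(ii) We have $tP_0=P_1$ and, for $l\ge1$,
\[
tP_l=\frac{l+d-2}{2l+d-2}\,P_{l+1}+\frac{l}{2l+d-2}\,P_{l-1}.
\]
So $p_{k,l}$ is the probability that a nearest-neighbor Markov chain started at $0$ is at $l$ after $k$ steps. Each step goes up with probability at least $1/2$. Hence the chain can be coupled to stay at or above a simple random walk $W_k$. The standard entropy bound for binomial coefficients gives
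\begin{equation}\label{eq:walk}
\mathbb P(W_k=l)\ge\frac{e^{-l^2/k}}{k+1}\qquad(k\ge1,\ 0\le l\le k,\ k-l\text{ even}).
\end{equation}
Choose $K\in[l^{4/3},l^{4/3}+2]$ with $K-l$ even. If $W_K=l$, the chain has visited $l$ by time $K$. Thus $\sum_{k=1}^Kp_{k,l}\ge\exp(-Cl^{2/3})$, and (i) completes the proof.

(iii) Let $y_1,\dots,y_N$ be the zeros of the Chebyshev polynomial $\mathsf T_N$. The Hermite--Fej\'er polynomials
\[
\pi_j(y)=(1-yy_j)\Big(\frac{\mathsf T_N(y)}{N(y-y_j)}\Big)^2
\]
have degree $2N-1$, are nonnegative on $[-1,1]$, sum to one, and satisfy $\pi_j(y_j)=1$. Keep the $m\ge cN$ indices with $y_j\in[1/4,1/2]$, and put
\[
\phi_j(s)=\pi_j\big(e^{-s/(48N)}\big),\qquad q_j=q_0\phi_j,\qquad s_j=48N\log(1/y_j).
\]
Since $|\pi_j|\le1$ on $[-1,1]$, the absolute values of its coefficients sum to at most $C^N$. So $q_j$ is a profile of size at most $C^N$.

Bernstein's inequality $|\pi_j'(y)|\le2N/\sqrt{1-y^2}$ gives $|\phi_j'(s)|\le1/24$ for $s\ge24N\log2$. For smaller $s$ we have $|s-s_j|\ge24$. Hence
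\begin{equation}\label{eq:bump}
\phi_j(s)\ge1-|s-s_j|/24\qquad\text{for all }s\ge0 .
\end{equation}

For $k\ge1$, let $Z_k>0$ have a density proportional to $s^ke^{-s^2/2-4s}$. Then $\hat q_j(k)=\hat q_0(k)\,\E\phi_j(Z_k)$. Integration by parts gives $\E[(Z_k-\sqrt k)(Z_k-k/Z_k+4)]=1$. Since $(s-\sqrt k)(s-k/s)\ge(s-\sqrt k)^2$, it follows that
\[
\E(Z_k-\sqrt k)^2\le1+4\,\E|Z_k-\sqrt k|,\qquad\text{and so}\qquad \E|Z_k-\sqrt k|\le5 .
\]

Now fix $l\le N^{3/2}$ and a unit vector $\xi\in\R^m$. Let $i$ be an index at which $|\xi_i|$ is largest. Choose $k$ with $k-l$ even and $|\sqrt k-s_i|\le1$, so that $N^2\le k\le CN^2$. By \eqref{eq:bump}, $\E\phi_i(Z_k)\ge3/4$. The other $\E\phi_j(Z_k)$ therefore sum to at most $1/4$, and
\[
\xi^{\top}G_l\,\xi\ge p_{k,l}\Big(\sum_j\xi_j\hat q_j(k)\Big)^2\ge\frac{p_{k,l}\,\hat q_0(k)^2}{4m}.
\]
The Gegenbauer expansion of a monomial \citep[18.18.17]{NIST} can be written as
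\[
p_{k,l}=h_l\,\mathbb P(W_k=l)\prod_{j=1}^{(k+l)/2}\frac{j}{j-1+d/2}.
\]
The product is at least $c_dk^{-d}$. As $l^2/k\le N$, inequality \eqref{eq:walk} and part (i) give $\xi^{\top}G_l\,\xi\ge e^{-C_dN}$.
\end{proof}

The last lemma supplies the test function for $d=1$.

\begin{lemma}\label{lem:rational}
For $r\ge2$ and $v_1,\dots,v_r\in\R$ there is a function $F=\sum_{j=0}^ra_j\psi_{1/\lambda_j}$, with $\lambda_j\ge4$, complex $a_j$ and $\sum_j|a_j|=1$, that vanishes at all $v_k$ and satisfies $\int|F|^2\rd\gamma\ge\exp(-Cr/\log r)$.
\end{lemma}

\begin{proof}
Let $m$ be the smallest positive integer with $r\le\frac12m\log m$, so that $m\le Cr/\log r$. Put $\lambda_j=4e^{j/m}$ and $V=4\sqrt m\ge\lambda_r$. Let $F$ be a multiple of
\[
\prod_{k=1}^r(v-v_k)\Big/\prod_{j=0}^r(v-i\lambda_j).
\]
Since $\psi_{1/\lambda}(v)=-i\lambda/(v-i\lambda)$, partial fractions give the required form, and we normalize so that $\sum_j|a_j|=1$.

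We first bound $\sup_\R|F|$ from below. The function $F(v)\prod_k(v-i\lambda_k)/(v+i\lambda_k)$ is bounded and holomorphic in the upper half-plane. The maximum principle at $i\lambda_j$ gives
\[
\sup_\R|F|\ge\frac{|a_j|}2\prod_{k\ne j}\tanh\frac{|j-k|}{2m}\ge\frac{|a_j|}2\,e^{-5m},
\]
where we used $-\int_0^\infty\log\tanh t\rd t=\pi^2/8$. Some $|a_j|$ is at least $1/(r+1)$, so $\sup_\R|F|\ge e^{-Cm}$.

Next we localize to $[-V,V]$. The map $v(\zeta)=V(\zeta+1/\zeta)/2$ sends the unit disc onto the complement of $[-V,V]$ in the Riemann sphere. The pole $i\lambda_j$ corresponds to $\zeta=-it_j$, where $\log(1/t_j)=\operatorname{arsinh}(\lambda_j/V)\le\lambda_j/V$. The function
\[
F(v(\zeta))\prod_j\frac{\zeta+it_j}{1-it_j\zeta}
\]
is holomorphic on the closed disc. The $j$-th factor has modulus one on the unit circle and modulus at least $t_j$ for real $\zeta$. With $\eta=\max_{[-V,V]}|F|$, the maximum principle yields
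\[
\sup_\R|F|\le\eta\exp\Big(\sum_j\lambda_j/V\Big)\le\eta\,e^{m+1}.
\]
So $e^{-Cm}\le\eta\le1$. Since $|F'|\le1$ on $\R$, we have $|F|\ge\eta/2$ on an interval of length $\eta$ inside $[-V-1,V+1]$. The normal density is at least $e^{-Cm}$ there, and hence $\int|F|^2\rd\gamma\ge e^{-Cm}$.
\end{proof}

\end{document}
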